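\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\CC{\mathcal{C}}
\def\LL{\mathbf{L}}
\def\K{\mathbf{K}}
\def\KB{\mathbf{KB}}
\def\KD{\mathbf{KD}}
\def\KT{\mathbf{KT}}
\def\KDB{\mathbf{KDB}}
\def\KTB{\mathbf{KTB}}
\def\KG{\mathbf{KG}}
\def\KDG{\mathbf{KDG}}
\def\KTG{\mathbf{KTG}}
\begin{document}
\title{About the nullariness of $\KB$, $\KDB$ and $\KTB$:\\ a short proof without parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifier of a modal formula is a substitution that turns it into a theorem of a given logic.
A unifiable formula is nullary when none of its complete sets of unifiers is minimal.
Balbiani and Gencer proved that $\KB$, $\KDB$ and $\KTB$ have nullary formulas in the language with parameters.
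We give a short, self-contained proof of their theorem, based on one sequence of substitutions and one product of frames.
Our formula has five variables and no parameter, so the theorem also holds for elementary unification.
The same proof applies to $\KD$, $\KT$, $\KG$, $\KDG$ and $\KTG$.
\end{abstract}

\section{Introduction}

To unify a formula in a normal modal logic is to find a substitution that turns it into a theorem.
One would like to describe all such substitutions as the instances of a set of pairwise incomparable ones~\cite{BaaderGhilardi}.
A unifiable formula for which this is impossible is called nullary, and so is a logic that has such a formula.
The question can be asked for a language with parameters, that is, atoms which no substitution may change.
It can also be asked for a language without them, in which case one speaks of elementary unification.

Ghilardi~\cite{Ghilardi} showed that in $\mathbf{K4}$, $\mathbf{S4}$ and other transitive logics, finitely many unifiers always suffice.
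In contrast, Je\v{r}\'abek~\cite{Jerabek} showed that $x\rightarrow\Box x$ is nullary in $\K$.
With the help of parameters, nullariness was then established for $\KD$~\cite{BGKD}, for $\KT$~\cite{Balbiani} and, by Balbiani and Gencer~\cite{BG}, for $\KB$, $\KDB$ and $\KTB$.\footnote{The subsequent article~\cite{BGjournal} is devoted to the logics between $\KB$ and $\KTB$. According to~\cite{BGRT}, it also relies on parameters. We have not seen its text, our comparisons refer to~\cite{BG}, and we make no claim about arbitrary logics in that interval.}
The proof in~\cite{BG} uses two parameters to define two mutually converse modalities.
It builds two chains of unifiers, orders them by means of two auxiliary families of substitutions, and shows that they are incomparable.
It then shows that together they are complete, by unravelling two countermodels and joining them with a bridge.

In this paper, we obtain the theorem of~\cite{BG} more directly, from the formula
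\[
\bigwedge_{i<5}\bigl(x_i\rightarrow\neg x_{i+1}\wedge\Box(\Diamond x_{i+2}\rightarrow x_{i+1})\bigr),
\]
where indices are read modulo $5$.
Call a run any path along which $x_i,x_{i+1},x_{i+2},\ldots$ hold in turn.
Given a stack of copies of a frame, the formula forces a run in one copy to reappear in the next, minus its two ends.
A long run would thus reach a region where all atoms are false and no substitution can tell its states apart.
Hence each unifier produces runs of bounded length only.
On the other hand, a unifier with bounded runs has a generalization that produces longer ones.
So every unifier can be strictly generalized.

This argument needs no derived modalities, no second chain, no auxiliary families of substitutions, and no unravelling or gluing.
It treats the three logics at once.
It uses five variables where~\cite{BG} uses one variable and two parameters, and for this reason it also settles the elementary case, for which we know of no earlier proof.
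Finally, it applies unchanged to $\KD$ and $\KT$, and to the Church-Rosser logics $\KG$, $\KDG$ and $\KTG$, whose types were left open in~\cite{BG}.

Several ideas are borrowed.
The overall plan is Je\v{r}\'abek's~\cite{Jerabek}, as it is in~\cite{BG}: find unifiers $\sigma_k$ that generalize all unifiers obeying a bound $k$, and extract such a bound from the modal degree.
Changing a model beyond the reach of a formula is also the basis of Williamson's proof of the rule of margins~\cite{Williamson}.
The use of a cycle was suggested by the proof of Marra and Spada~\cite{MarraSpada} that \L ukasiewicz logic is nullary, in which unifiers wind around the boundary of a square.
The rigidity of runs resembles that of tight walks in graph recolouring~\cite{Wrochna}.
What is new here is the formula, together with the product argument of Lemma~\ref{finite}.
No result about unification is assumed.

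\section{Syntax}

This section and the next two fix the notation, which is essentially that of~\cite{BG}.

\paragraph{Formulas}
The {\it atoms} are countably infinitely many {\it variables}, together with a countable and possibly empty set of {\it parameters}.
{\it Formulas} are built from atoms with $\bot$, $\neg$, $\vee$ and $\Box$.
The other Boolean connectives are abbreviations, and $\Diamond\psi$ stands for $\neg\Box\neg\psi$.
The {\it degree} $\deg(\psi)$ is the greatest number of nested boxes in $\psi$.

\paragraph{Substitutions}
A {\it substitution} $\sigma$ maps variables to formulas and moves only finitely many variables.
It extends to formulas by fixing the parameters and commuting with the connectives.

\section{Semantics}

\paragraph{Frames and models}
Frames $(W,R)$, models $M=(W,R,V)$ and the relation $M,s\models\psi$ are defined as usual~\cite{BRV}.
When $sRt$, we call $t$ a {\it successor} of $s$.
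A formula is {\it true} in a model if it holds at every state.
The {\it logic} of a class of frames consists of the formulas true in all models based on its frames.
The logics of the symmetric, the serial symmetric and the reflexive symmetric frames are $\KB$, $\KDB$ and $\KTB$, respectively.

Given a model $M$ and a substitution $\sigma$, let $M^\sigma$ be obtained from $M$ by reinterpreting each variable $y$ as $\{s: M,s\models\sigma(y)\}$.
By induction on $\psi$,
\[
M^\sigma,s\models\psi\quad\mbox{iff}\quad M,s\models\sigma(\psi).
\]

\paragraph{Products with the ray}
The {\it ray} is the frame on $\N$ in which $m$ is related to $n$ iff $|m-n|\leq1$.
The {\it product} of $F=(W,R)$ with the ray is the frame $F\times\N=(W\times\N,R')$, where
\[
(s,m)R'(t,n)\quad\mbox{iff}\quad sRt\mbox{ and }|m-n|\leq1.
\]
We call a class $\CC$ of frames {\it suitable} if
\begin{itemize}
\item the ray belongs to $\CC$,
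\item $F\times\N$ belongs to $\CC$ whenever $F$ does,
\item in the frames of $\CC$, every successor of a state has itself a successor.
\end{itemize}
The classes defining $\KB$, $\KDB$ and $\KTB$ are suitable.
Indeed, the ray is reflexive and symmetric, so each of symmetry, seriality and reflexivity passes from $F$ to $F\times\N$, and the third condition follows from symmetry.
We need nothing else about these classes.
In what follows,
\begin{center}
\fbox{$\LL$ is the logic of a suitable class $\CC$, and all models are based on frames of $\CC$.}
\end{center}

Given a model $M=(W,R,V)$ and $d\in\N$, let $M_d$ be the model based on $(W,R)\times\N$ in which an atom $\alpha$ holds at $(s,m)$ iff $s\in V(\alpha)$ and $m\leq d$.
Its low levels look like $M$, and its high levels look uniform.

\begin{lemma}\label{product}
Let $\psi$ be a formula.
\begin{enumerate}
\item If $m+\deg(\psi)\leq d$, then $M_d,(s,m)\models\psi$ iff $M,s\models\psi$.
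\item In $M_d$, $\psi$ has the same truth value at all states $(s,m)$ such that $s$ has a successor and $m>d+\deg(\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both items are proved by induction on $\psi$.
Atoms and Boolean connectives are immediate, so let $\psi=\Box\chi$.

(1): Every successor $(t,n)$ of $(s,m)$ satisfies $n+\deg(\chi)\leq d$, so $\chi$ holds there iff $M,t\models\chi$.
The states $t$ that occur in this way are exactly the successors of $s$.

(2): Such a state $(s,m)$ has at least one successor.
For each of its successors $(t,n)$, we have $n>d+\deg(\chi)$, and $t$ has a successor because $\CC$ is suitable.
Hence the value of $\Box\chi$ at $(s,m)$ is the common value of $\chi$ given by the induction hypothesis.
\end{proof}

\section{Unification}

\paragraph{Unifiers}
A substitution $\sigma$ is a {\it unifier} of $\psi$ if $\sigma(\psi)\in\LL$, that is, if $\psi$ is true in $M^\sigma$ for every model $M$.
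We write $\sigma\simeq\tau$ if $(\sigma(y)\leftrightarrow\tau(y))\in\LL$ for every variable $y$.
We write $\sigma\preceq\tau$, and call $\sigma$ {\it more general} than $\tau$, if there is a substitution $\upsilon$ such that $(\upsilon(\sigma(y))\leftrightarrow\tau(y))\in\LL$ for every variable $y$.
The relation $\preceq$ is a preorder containing $\simeq$.

\paragraph{Nullary formulas}
A set $\Sigma$ of unifiers of $\psi$ is {\it complete} if for each unifier $\sigma$ of $\psi$, some $\tau\in\Sigma$ satisfies $\tau\preceq\sigma$.
It is {\it minimal} if $\tau\preceq\sigma$ implies $\tau\simeq\sigma$ for $\sigma,\tau\in\Sigma$.
A formula is {\it nullary} if it has a unifier but no minimal complete set of unifiers.

\section{Playing with runs}

Fix distinct variables $x_0,\ldots,x_4$, and put $x_{i+5}=x_i$ for all $i\in\N$.
Let
\[
\varphi=\bigwedge_{i<5}\bigl(x_i\rightarrow\neg x_{i+1}\wedge\Box(\Diamond x_{i+2}\rightarrow x_{i+1})\bigr).
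\]
Thus $\varphi$ is true in a model $(W,R,V)$ iff for all $i$,
\begin{itemize}
\item[(A)] no state satisfies both $x_i$ and $x_{i+1}$,
\item[(B)] if $sRt$, $tRu$, $s$ satisfies $x_i$ and $u$ satisfies $x_{i+2}$, then $t$ satisfies $x_{i+1}$.
\end{itemize}
A {\it run} in a model $M$ is a sequence of states $(s_a,s_{a+1},\ldots,s_b)$, indexed by consecutive natural numbers, such that $s_jRs_{j+1}$ for $a\leq j<b$ and $M,s_j\models x_j$ for $a\leq j\leq b$.
Its {\it length} is $b-a+1$.
We define two {\it heights}, with values in $\N\cup\{\infty\}$:
\begin{itemize}
\item $h(M)$ is the supremum of the lengths of the runs in $M$, or $0$ if there is none,
\item $h(\sigma)$ is the supremum of $h(M^\sigma)$ over all models $M$.
\end{itemize}

\begin{lemma}\label{monotone}
If $\sigma\preceq\tau$, then $h(\sigma)\geq h(\tau)$.
\end{lemma}
\begin{proof}
Let $\upsilon$ witness $\sigma\preceq\tau$.
For every model $M$, the models $M^\tau$ and $(M^\upsilon)^\sigma$ interpret $x_0,\ldots,x_4$ in the same way, so they have the same runs.
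\end{proof}

For $k\in\N$, let $\sigma_k$ be the substitution that moves only $x_0,\ldots,x_4$ and is given by
\begin{itemize}
\item $\sigma_0(x_i)=\bot$,
\item $\sigma_{k+1}(x_i)=x_i\wedge\neg x_{i+1}\wedge\Box(\Diamond x_{i+2}\rightarrow\sigma_k(x_{i+1}))$.
\end{itemize}

\begin{lemma}\label{unifier}
Every $\sigma_k$ is a unifier of $\varphi$.
\end{lemma}
\begin{proof}
For all $k$ and $i$, the logic $\LL$ contains $\sigma_k(x_i)\rightarrow x_i$ and $\sigma_k(x_i)\rightarrow\sigma_{k+1}(x_i)$.
The first holds by definition, and the second by induction on $k$, since $\Box$ is monotone.
Applying them inside the definition of $\sigma_{k+1}(x_i)$, we see that this formula implies
\[
\neg\sigma_{k+1}(x_{i+1})\wedge\Box(\Diamond\sigma_{k+1}(x_{i+2})\rightarrow\sigma_{k+1}(x_{i+1})).
\]
Hence $\sigma_{k+1}(\varphi)\in\LL$.
As for $\sigma_0(\varphi)$, each of its conjuncts has antecedent $\bot$.
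\end{proof}

\begin{lemma}\label{fixed}
If $\varphi$ is true in $M$ and $h(M)\leq k$, then $M^{\sigma_k}=M$.
\end{lemma}
\begin{proof}
Since $\sigma_k(x_i)$ implies $x_i$ and $M$ has no run of length $k+1$, it suffices to prove the following by induction on $l$, for all $i$ and $s$:
if $M,s\models x_i\wedge\neg\sigma_l(x_i)$, then $M$ has a run $(s_i,\ldots,s_{i+l})$ with $s_i=s$.

For $l=0$, take $s$ alone.
Suppose $M,s\models x_i\wedge\neg\sigma_{l+1}(x_i)$.
By (A), it is the boxed conjunct of $\sigma_{l+1}(x_i)$ that fails at $s$.
So some successor $t$ of $s$ satisfies $\Diamond x_{i+2}\wedge\neg\sigma_l(x_{i+1})$.
By (B), $t$ satisfies $x_{i+1}$.
The induction hypothesis gives a run $(s_{i+1},\ldots,s_{i+l+1})$ with $s_{i+1}=t$, and we put $s$ in front of it.
\end{proof}

\begin{lemma}\label{chain}
Let $k\in\N$.
\begin{enumerate}
\item If $\sigma$ is a unifier of $\varphi$ and $h(\sigma)\leq k$, then $\sigma_k\preceq\sigma$.
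\item $h(\sigma_k)\geq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1): By Lemma~\ref{fixed}, $(M^\sigma)^{\sigma_k}=M^\sigma$ for every model $M$.
This says that $(\sigma(\sigma_k(y))\leftrightarrow\sigma(y))\in\LL$ for every variable $y$.

(2): Let $M$ be a model based on the ray in which $x_i$ holds at $n$ iff $n<k$ and $n\equiv i\pmod5$.
Condition (A) is clear.
Under the hypotheses of (B), we have $|u-s|\leq2$ and $u-s\equiv2\pmod5$.
Hence $u=s+2$ and $t=s+1<k$, so $t$ satisfies $x_{i+1}$.
Thus $\varphi$ is true in $M$.
Each step of a run in $M$ goes from some $n$ to $n+1$, and the states below $k$ form a longest run, so $h(M)=k$.
By Lemma~\ref{fixed}, $M^{\sigma_k}=M$.
Therefore $h(\sigma_k)\geq k$.
\end{proof}

\section{About the nullariness of $\varphi$}

It remains to see that no single unifier produces arbitrarily long runs.

\begin{lemma}\label{finite}
If $\sigma$ is a unifier of $\varphi$, then $h(\sigma)$ is finite.
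\end{lemma}
\begin{proof}
Let $d$ be the greatest of the degrees of $\sigma(x_0),\ldots,\sigma(x_4)$.
Suppose $h(\sigma)>4d+3$.
Then for some model $M$, there is a run $(s_a,\ldots,s_b)$ in $M^\sigma$ with $b=a+4d+3$.
Let $N=(M_d)^\sigma$.
Since $\sigma$ is a unifier, $N$ satisfies (A) and (B).
We claim that for all $m\in\N$,
\[
N,(s_j,m)\models x_j\quad\mbox{whenever}\quad a+m\leq j\leq b-m.
\]
For $m=0$, this is Lemma~\ref{product}(1) applied to $\sigma(x_j)$.
Assume the claim for $m$, and let $a+m<j<b-m$.
In the path
\[
(s_{j-1},m)\;R'\;(s_j,m+1)\;R'\;(s_{j+1},m),
\]
the first state satisfies $x_{j-1}$ and the last satisfies $x_{j+1}$.
By (B), the middle one satisfies $x_j$.
This proves the claim.

Now take $m=2d+1$ and $j=a+m$, so that $j+1=b-m$.
By the claim, $N,(s_j,m)\models x_j$ and $N,(s_{j+1},m)\models x_{j+1}$.
Both $s_j$ and $s_{j+1}$ have successors in the run, and $m>2d$.
So Lemma~\ref{product}(2), applied to $\sigma(x_{j+1})$, gives $N,(s_j,m)\models x_{j+1}$.
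This contradicts (A).
\end{proof}

\begin{proposition}\label{main}
With or without parameters in the language, $\varphi$ is nullary in the logic of every suitable class of frames.
In particular, it is nullary in $\KB$, $\KDB$ and $\KTB$.
\end{proposition}
\begin{proof}
By Lemma~\ref{unifier}, $\varphi$ has a unifier.
Suppose $\Sigma$ is a minimal complete set of unifiers of $\varphi$, and pick $\sigma\in\Sigma$.
By Lemma~\ref{finite}, there is a natural number $k>h(\sigma)$.
By Lemma~\ref{chain}(1), $\sigma_k\preceq\sigma$.
By Lemma~\ref{unifier} and completeness, some $\tau\in\Sigma$ satisfies $\tau\preceq\sigma_k$.
Minimality gives $\tau\simeq\sigma$, so $\sigma\preceq\sigma_k$.
By Lemmas~\ref{monotone} and~\ref{chain}(2), $h(\sigma)\geq h(\sigma_k)\geq k$: a contradiction.
\end{proof}

Following~\cite{BG}, we have compared substitutions on all variables.
It is also common to compare them only on the variables of the formula, and in general this choice can affect the unification type~\cite{BaaderGil}.
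Proposition~\ref{main} holds under both conventions, because the proof of Lemma~\ref{monotone} uses only $x_0,\ldots,x_4$, while Lemma~\ref{chain}(1) provides the stronger of the two relations.

\section{Conclusion}

We have shown that one parameter-free formula is nullary in $\KB$, $\KDB$ and $\KTB$.
Symmetry was used only to check that the corresponding classes of frames are suitable, so Proposition~\ref{main} covers other logics as well.

The serial frames and the reflexive frames form suitable classes, whose logics are $\KD$ and $\KT$.
Next, call a frame {\it Church-Rosser} if any two successors $t,u$ of a state, distinct or not, have a common successor.
The logics of the Church-Rosser, the serial Church-Rosser and the reflexive Church-Rosser frames are $\KG$, $\KDG$ and $\KTG$, respectively~\cite{Chellas}.
These three classes are suitable too.
The ray is Church-Rosser because it is symmetric.
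If $(t,n)$ and $(u,n')$ are successors of $(s,m)$ in $F\times\N$, and $v$ is a common successor of $t$ and $u$ in $F$, then $(v,m)$ is a common successor of $(t,n)$ and $(u,n')$.
The third condition is the case $t=u$ of the definition.
Hence $\KD$, $\KT$, $\KG$, $\KDG$ and $\KTG$ are nullary, with or without parameters.

This answers the question of~\cite{BG} about these three Church-Rosser logics.
The other question raised there concerns the logics $\K+\Box^k\bot$ for $k\geq2$, which have since been shown to be finitary; see~\cite{Lukashov} and the references given there.

\end{document}
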